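# PRINCIPAL COMPONENT GEODESICS AND THE CONVEX HULL OF THE DATA, WITH APPLICATIONS TO SHAPES AND COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a Riemannian manifold the first principal component geodesic need not pass through the intrinsic mean. We ask whether it at least meets the convex hull of the data, fitting geodesics within a convex ball. On a connected manifold, it does so for all sufficiently concentrated samples of a given size $N\ge3$ if and only if the manifold is a surface or has constant curvature. Under an independence condition on the curvature tensor, failure is the rule: almost every configuration, once shrunk sufficiently, has its hull missed by a distance of the order of the cube of its diameter. This applies to three planar shapes with at least four landmarks, and to $N$ covariance matrices of order at least $N^2$ with the affine-invariant metric. For some widely spread $2\times2$ covariance matrices the distance exceeds a fixed fraction of the diameter.

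*Keywords:* Principal component analysis; geodesic; convex hull; curvature; shape analysis

*2020 Mathematics Subject Classification:* Primary 62R30; Secondary 62H25; 53C22

## 1. Introduction

The line that fits a Euclidean sample best, in the sense of least squared distances, contains the sample mean. Huckemann and Ziezold [6] defined the first principal component geodesic on a Riemannian manifold by the same criterion. They proved, using isosceles triples on a sphere, that it may omit the intrinsic mean. They therefore introduced two means that lie on it by construction: its intersection with the second principal component geodesic, and the intrinsic mean of the projected data. The method was subsequently developed for general shape spaces; see [4] and [5].

A basic property of a mean is that it lies among the data. For concentrated samples, the intrinsic mean and its weighted and $L^p$ versions belong to the closed convex hull [1]. So do all points obtained by repeated averaging along geodesics. In the spherical example of [6] the principal geodesic still crosses the triangle. In this paper we ask whether it always meets the hull. If it does not, then no mean with this basic property lies on it, and both means of [6] lie outside the hull.

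We show that for concentrated data the answer is positive exactly on surfaces and in constant curvature (Theorem 4.2). Our main result, Theorem 4.1, concerns all sample sizes $N\ge3$. If the curvature tensor satisfies an independence condition on the span of the configuration, and the first Euclidean principal component is unique and has distinct scores, then the hull of the shrunken configuration is missed.

The hull is not known explicitly. In a generic manifold of dimension at least three, the convex hull of three noncollinear points is not even closed [11]. We therefore separate the geodesic from the hull by a convex function. Section 2 contains the definitions and the positive result. In Section 3 we derive an identity which determines a function along the principal geodesic from its Hessian and its values at the data. Section 4 uses this identity to reduce the problem to an inequality for the scores, and proves that inequality. Examples follow in Section 5.

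Principal geodesic analysis [3] avoids the question by forcing the geodesic through the mean. In constant curvature, a modified loss makes the optimal subspaces nested; see [13] and [9]. Small-scale expansions for principal geodesic analysis and for the mean appear in [10] and [12], respectively. Locating barycentres by means of convex functions is an idea of Émery and Mokobodzki [2].

## 2. Principal component geodesics and convex hulls

Let $M$ be a smooth Riemannian manifold of dimension $m\ge2$ with distance $d$. Its curvature tensor is $R(u,v)=[\nabla_u,\nabla_v]-\nabla_{[u,v]}$.

### 2.1. Definitions

Fix $o\in M$ and an open ball $B$ about $o$ on which $d^2$ is smooth, such that any two points of $B$ are joined by exactly one geodesic in $B$, and this geodesic is shortest. By a *geodesic* we mean a unit-speed geodesic of maximal length in $B$. This convention excludes long geodesics that return to the data many times.

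For a sample $p_1,\dots,p_N\in B$, with repetitions allowed, a *first principal component geodesic* is a minimizer of
$$\gamma\mapsto\sum_{i=1}^N d(p_i,\gamma)^2 .$$
The *convex hull*, $\operatorname{conv}(p_1,\dots,p_N)$, is the smallest closed subset of $B$ that contains the data and, with any two points, the segment between them.

Suppose that the data lie within a small distance $r$ of $o$. Comparison with a geodesic through $o$ shows that only geodesics passing within $2r$ of $o$ compete. Hence minimizers exist, and their points nearest to the data lie within $4r$ of $o$. The choice of $B$ is thus immaterial for concentrated data. For such data the definition agrees with that of [6] whenever each geodesic of $M$ meets $B$ in at most one arc. This holds on spheres and planar shape spaces. On Hadamard manifolds we may take $B=M$.

### 2.2. The first variation

Let $\gamma$ be a first principal component geodesic. Let $\gamma(s_i)$ be a point of $\gamma$ nearest to $p_i$, and write $p_i=\exp_{\gamma(s_i)}v_i$.

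**Lemma 2.1.** *Every Jacobi field $J$ along $\gamma$ satisfies $\sum_i\langle v_i,J(s_i)\rangle=0$.*

*Proof.* Let $\gamma_r$ be a variation through geodesics with variation field $J$. The function $r\mapsto\sum_i d(p_i,\gamma_r(s_i))^2$ is minimal at $r=0$, and its derivative there is $-2\sum_i\langle v_i,J(s_i)\rangle$. ∎

**Proposition 2.1.** *Suppose that $m=2$ or that $M$ has constant curvature. For data sufficiently close to $o$, every first principal component geodesic meets the convex hull.*

*Proof.* Parametrize $\gamma$ so that all $s_i$ are small. If $m=2$, apply Lemma 2.1 to a normal Jacobi field without zeros on an interval containing the $s_i$. Either all data lie on $\gamma$, or there are data on both sides of it. In the latter case a segment between two of them crosses $\gamma$.

For curvature $1$, identify $B$ with part of the unit sphere in $\mathbb R^{m+1}$, and put $d_i=|v_i|$. The $v_i$ are orthogonal to the plane of $\gamma$, and Lemma 2.1 gives $\sum_i\cos(s_i)v_i=0$. Reading $0/\sin0$ as $1$, we obtain
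$$\sum_i\frac{d_i\cos s_i}{\sin d_i}\,p_i=\sum_i\frac{d_i\cos s_i}{\sin d_i}\cos(d_i)\,\gamma(s_i).$$
This is a form of the Lagrange equation in [6, Section 5.1]. The coefficients are positive, so the normalized vector lies both in the hull and on $\gamma$. For curvature $-1$ use the hyperboloid and hyperbolic functions, and for curvature $0$ use the arithmetic mean. The other cases follow by scaling. ∎

## 3. Functions along a first principal component geodesic

We keep the notation of Section 2.2 and put $c_i(\sigma):=\exp_{\gamma(s_i)}(\sigma v_i)$. Primes denote covariant derivatives along $\gamma$.

**Proposition 3.1.** *Let $\Phi$ be a smooth function with Hessian $H$, and let $\beta\colon\mathbb R\to\mathbb R$ be affine. Define a vector field $Y$ along $\gamma$ by $Y(0)=Y'(0)=0$ and, for all $v$,*
$$\langle Y''+R(Y,\dot\gamma)\dot\gamma,v\rangle=\beta\big(2(\nabla_{\dot\gamma}H)(\dot\gamma,v)-(\nabla_vH)(\dot\gamma,\dot\gamma)\big)+2\beta'H(\dot\gamma,v).\tag{3.1}$$
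*Then*
$$\sum_i\beta(s_i)\big(\Phi(p_i)-\Phi(\gamma(s_i))\big)=\sum_i\langle v_i,Y(s_i)\rangle+\sum_i\beta(s_i)\int_0^1(1-\sigma)H(\dot c_i,\dot c_i)\,\mathrm d\sigma.\tag{3.2}$$

*Proof.* Let $W=\operatorname{grad}\Phi$ along $\gamma$. Then $\langle W',v\rangle=H(\dot\gamma,v)$ and $\langle W'',v\rangle=(\nabla_{\dot\gamma}H)(\dot\gamma,v)$. The Ricci identity gives
$$\langle R(W,\dot\gamma)\dot\gamma,v\rangle=(\nabla_{\dot\gamma}H)(\dot\gamma,v)-(\nabla_vH)(\dot\gamma,\dot\gamma).$$
Hence $\beta W$ satisfies (3.1), and $\beta W-Y$ is a Jacobi field. By Lemma 2.1,
$$\sum_i\beta(s_i)\langle v_i,W(s_i)\rangle=\sum_i\langle v_i,Y(s_i)\rangle.$$
Now apply Taylor's formula to each $\Phi\circ c_i$, multiply by $\beta(s_i)$, and sum. ∎

The gradient of $\Phi$ does not occur on the right-hand side of (3.2). We will use functions whose gradients diverge while their Hessians converge.

## 4. The first principal component geodesic omits the convex hull

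Let $y_1,\dots,y_N\in T_oM$ and consider the data
$$p_i:=\exp_o(\varepsilon y_i),\qquad\varepsilon\to0.$$
Denote the arithmetic mean of the $y_i$ by $\bar y$, their affine span by $A=\bar y+V$, and their Euclidean convex hull by $\Delta$. If the largest eigenvalue of their covariance is simple, with unit eigenvector $e$, we call $t_i:=\langle y_i-\bar y,e\rangle$ the *scores*.

Every vector $n\perp V$ defines a trilinear form $\langle R(u,v)w,n\rangle$ on $V$. This form is skew in $u,v$ and has vanishing cyclic sum. We call $V$ *free* if every trilinear form with these two properties arises in this way. A plane with basis $f_1,f_2$ is free exactly when $R(f_1,f_2)f_1$ and $R(f_1,f_2)f_2$ are linearly independent modulo the plane.

**Theorem 4.1.** *Let $N\ge3$. Suppose that $y_1,\dots,y_N$ are affinely independent, that $V$ is free, that the largest eigenvalue of the covariance is simple, and that the scores are distinct. Then there are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$, every first principal component geodesic $\gamma$ satisfies*
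$$c\,\varepsilon^3\le d\big(\gamma,\operatorname{conv}(p_1,\dots,p_N)\big)\le C\varepsilon^3.$$

**Theorem 4.2.** *Let $M$ be connected and fix $N\ge3$. The following are equivalent.*

(i) *Every point of $M$ has a neighbourhood such that, for every sample of $N$ points in it, every first principal component geodesic meets the convex hull.*

(ii) *Either $m=2$ or $M$ has constant sectional curvature.*

The proofs rest on three lemmas. In these we assume that the largest eigenvalue is simple, that $t_1\le\dots\le t_N$, that the distinct points among the $y_i$ are affinely independent, and that $y_1$ and $y_N$ each occur once. We write $\mathrm E$ for the average over $i$, suppressing the index. After rescaling, $\mathrm E[t^2]=1$.

Put $L:=-t_1$ and write $y_i=\bar y+t_ie+u_i$. Then $\mathrm E[u]=\mathrm E[tu]=0$. Consequently, every affine function $f$ on $A$ satisfies
$$f(\bar y+\theta e)=\mathrm E[(1+\theta t)f(y)].\tag{4.1}$$
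Let $\lambda_i$ be the barycentric coordinate of the vertex $y_i$ of $\Delta$. Applying (4.1) to $\lambda_1$ and $\lambda_N$ shows that $\bar y+\theta e$ can belong to $\Delta$ only if
$$\theta\in I:=[-1/t_N,\,1/L].$$
Put $\alpha:=N\lambda_1$. This function is nonnegative on $\Delta$, and along the principal line it equals $\hat\alpha(t):=1-Lt$.

We use the coordinates $y\mapsto\exp_o(\varepsilon y)$ and multiply distances by $1/\varepsilon$. On bounded sets the resulting metric $g_\varepsilon$ is Euclidean up to $O(\varepsilon^2)$, with all derivatives. By the standard expansion in normal coordinates, its Christoffel symbols satisfy
$$\Gamma_\varepsilon(y)(v,v)=\tfrac23\varepsilon^2R(y,v)v+O(\varepsilon^3),\tag{4.2}$$
again with all derivatives.

Let $\gamma_\varepsilon$ be any first principal component geodesic. These geodesics meet a fixed bounded set, and each subsequential limit is a line minimizing the Euclidean objective. Since that line is unique, we may parametrize them so that $\gamma_\varepsilon(t)\to\bar y+te$ smoothly on bounded intervals. Then $s_i\to t_i$ and $v_i\to u_i$.

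**Lemma 4.1.** *Let $\tau$ be affine on $A$ with $\tau(\bar y)=0$. Suppose that some $n\perp V$ satisfies*
$$\langle R(u,v)w,n\rangle=\big(\mathrm d\tau(u)\,\mathrm d\alpha(v)-\mathrm d\alpha(u)\,\mathrm d\tau(v)\big)\,\mathrm d\tau(w),\qquad u,v,w\in V.\tag{4.3}$$
*Then there are smooth functions $\Phi_\varepsilon$ with the following properties on bounded sets.*

(a) *They vanish at $y_1,\dots,y_N$, and their gradients are $O(\varepsilon^{-2})$.*

(b) *Their $g_\varepsilon$-Hessians converge smoothly to a tensor field $H$, with $H_y(v,v)=\alpha(y)\,\mathrm d\tau(v)^2$ for $y\in A$ and $v\in V$.*

(c) *The functions $\Phi_\varepsilon\circ\gamma_\varepsilon$ converge uniformly to the polynomial $\varphi$ given by*
$$-3\varphi(\theta)=\mathrm E[\pi(t)\tau^2]+k_1a\,\mathrm E[t^2\tau]+a^2\Big(2-\tfrac12(\theta^2+L^2)(3+k_2)\Big)+\tfrac12(1+k_2)(\tau_1+aL)^2.\tag{4.4}$$
*Here $\tau_i=\tau(y_i)$, $a=\mathrm d\tau(e)=\mathrm E[t\tau]$, $k_1=\theta-L$, $k_2=-\theta L$, and*
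$$\pi(t)=(1+\theta t)(1-Lt)=1+k_1t+k_2t^2.$$

*Proof.* We take
$$\Phi_\varepsilon(y):=\varepsilon^{-2}\langle n,y-\bar y\rangle+P(y),$$
where $P$ is a polynomial on $A$, extended by orthogonal projection. By (4.2), the Hessian of the first summand converges to $-\frac23\langle R(y,v)v,n\rangle$. For $y\in A$ and $v\in V$, (4.3) shows that this limit equals
$$\tfrac23(\alpha-1)\,\mathrm d\tau(v)^2-\tfrac23\tau\,\mathrm d\alpha(v)\,\mathrm d\tau(v)$$
plus a quadratic form independent of $y$. The Euclidean Hessian of $(\alpha-1)\tau^2/6$ is
$$\tfrac13(\alpha-1)\,\mathrm d\tau(v)^2+\tfrac23\tau\,\mathrm d\alpha(v)\,\mathrm d\tau(v).$$
Thus (b) holds if $P$ is $(\alpha-1)\tau^2/6$ plus a suitable quadratic polynomial. By affine independence, we can add an affine function so that (a) also holds.

For (c), apply Proposition 3.1 in the metric $g_\varepsilon$ with $\beta(t)=1+\theta t$. The curvature tends to zero and the right-hand side of (3.1) converges. Hence the fields $Y$ converge, and their limit satisfies
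$$\langle Y'',u\rangle=2a\pi'\,\mathrm d\tau(u)-a^2\beta\,\mathrm d\alpha(u),\qquad u\in V.$$
With $\omega_b(t):=t^2/2+bt^3/6$, integration gives
$$\langle Y(t),u\rangle=a\big(k_1t^2+\tfrac23k_2t^3\big)\mathrm d\tau(u)-a^2\omega_\theta(t)\,\mathrm d\alpha(u).$$
Put $\rho_i:=\mathrm d\tau(u_i)=\tau_i-at_i$, and note that $\mathrm d\alpha(u_i)=\alpha(y_i)-\hat\alpha(t_i)$. Since $\Phi_\varepsilon$ vanishes at the data, (3.2) yields
$$-\mathrm E\big[\beta(s)\Phi_\varepsilon(\gamma_\varepsilon(s))\big]\to a\,\mathrm E\big[\rho(k_1t^2+\tfrac23k_2t^3)\big]-a^2\mathrm E[(\alpha-\hat\alpha)\omega_\theta]+\tfrac16\mathrm E[\beta\rho^2(2\hat\alpha+\alpha)].\tag{4.5}$$

Moreover, $(\Phi_\varepsilon\circ\gamma_\varepsilon)''\to a^2\hat\alpha$. Hence $\Phi_\varepsilon\circ\gamma_\varepsilon$ is an affine function plus $a^2\omega_{-L}+o(1)$. By (4.5) for $\theta=0$ and $\theta=1$, the affine part converges as well. The limit $\varphi$ therefore exists. Because $\mathrm E[\beta f(t)]=f(\theta)$ for affine $f$,
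$$\mathrm E[\beta\varphi(t)]-\varphi(\theta)=a^2\big(\mathrm E[\beta\omega_{-L}]-\omega_{-L}(\theta)\big).\tag{4.6}$$

Write $\mu_j=\mathrm E[t^j]$. Add (4.5) and (4.6), using $\mathrm E[\alpha f]=f_1$ for any numbers $f_1,\dots,f_N$. This gives
$$\begin{aligned}-\varphi(\theta)={}&a^2\Big(1+\tfrac23k_1\mu_3+\tfrac13k_2\mu_4-\tfrac16(\theta^2+L^2)(3+k_2)\Big)\\&+a\,\mathrm E\big[\rho(k_1t^2+\tfrac23k_2t^3)\big]+\tfrac13\mathrm E[\pi\rho^2]+\tfrac16(1+k_2)\rho_1^2.\end{aligned}$$
On substituting $\rho=\tau-at$, the terms in $\mu_3$, $\mu_4$ and $\mathrm E[t^3\tau]$ cancel, and (4.4) remains. ∎

**Lemma 4.2.** *In the situation of Lemma 4.1, suppose that $\varphi>0$ on $I$. Then, in the original metric, the distance from $\gamma_\varepsilon$ to the convex hull is at least $c\varepsilon^3$ for some $c>0$ and all small $\varepsilon$.*

*Proof.* Choose $b>0$ and a compact interval $I'$, containing $I$ in its interior, such that $\varphi\ge3b$ on $I'$. Choose $\eta>0$ with $\eta|y_i|^2<b$ for all $i$. Using Euclidean distances, put
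$$\Psi_\varepsilon(y):=\Phi_\varepsilon(y)+\eta|y|^2+\Lambda\operatorname{dist}(y,A)^2.$$
At points of $\Delta$, the form $H$ is nonnegative on $V$. Hence the limiting Hessian of $\Psi_\varepsilon$ is positive definite on $\Delta$ if the constant $\Lambda$ is large. It remains so on the closed $r$-neighbourhood of $\Delta$ for some $r>0$. Decrease $r$ so that $\operatorname{dist}(\bar y+\theta e,\Delta)>2r$ for $\theta\notin I'$.

Let $K$ be an intersection of finitely many closed Euclidean balls that contains $\Delta$ in its interior and lies in this $r$-neighbourhood. For small $\varepsilon$ each of these balls is $g_\varepsilon$-convex, because the squared Euclidean distance to its centre has positive $g_\varepsilon$-Hessian on any fixed bounded set. Thus $K$ is convex and $\Psi_\varepsilon$ is convex on $K$. It follows that
$$\operatorname{conv}(p_1,\dots,p_N)\subset K\cap\{\Psi_\varepsilon\le b\}.\tag{4.7}$$

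For $\theta\notin I'$, the point $\gamma_\varepsilon(\theta)$ has distance at least $r/2$ from $K$. This follows from convergence for bounded $\theta$, and from the minimizing property of $\gamma_\varepsilon$ for large $|\theta|$. For $\theta\in I'$ we have $\Psi_\varepsilon(\gamma_\varepsilon(\theta))\ge2b$. The gradient of $\Psi_\varepsilon$ is $O(\varepsilon^{-2})$, so these points have $g_\varepsilon$-distance at least $c\varepsilon^2$ from the set in (4.7). Returning to the original metric contributes a factor $\varepsilon$. ∎

It remains to choose $\tau$ so that $\varphi$ is positive.

**Lemma 4.3.** *The polynomial $\varphi$ in (4.4) is positive on $I$ in each of the following cases.*

(a) *$N\ge3$, the scores are $-L,0,\dots,0,L$, and $\tau=N\lambda_N-1$.*

(b) *The scores are distinct, $t_2-t_1\ge t_N-t_{N-1}$, and $\tau=\lambda_N-\lambda_{N-1}$. Either $N\ge4$, or $N=3$ and $t_2\ne0$.*

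*Proof.* (a) Here $L^2=N/2$ and $x:=\theta L\in[-1,1]$. We have $a=L$, $\tau_1=-1$, $\mathrm E[t^2\tau]=L^2-1$, and
$$\mathrm E[\pi\tau^2]=1-x+(N-2)(1+x)(1-L^2).$$
Substitution in (4.4) gives
$$6\varphi(\theta)=N^2-8+(N-3)^2(1+x)+x^2(3-x)>0.$$

(b) First, $t_{N-1}\ge0$. Otherwise $t_N\ge L$ and $t_2<0$, which would give $t_N-t_{N-1}>L>t_2-t_1$.

Write $t_N=h+\delta$ and $t_{N-1}=h-\delta$, so that $h\ge\delta>0$, and put $S:=N(Lh-1)$. We have $\tau_1=0$, $a=2\delta/N$, $\mathrm E[t^2\tau]=4h\delta/N$, and $\mathrm E[\pi\tau^2]=2(\pi(h)+k_2\delta^2)/N$. Hence
$$-\tfrac32N^2\varphi(\theta)=G(\theta)-\frac{4\delta^2S}{N}-\delta^2\theta^2(3-\theta L),\tag{4.8}$$
where $G$ is the affine function
$$G(\theta):=-(1+\theta h)S+(4h-NL)\delta^2\theta-2\delta^2L^2.$$
Note that $3-\theta L\ge2$ on $I$. Since $\sum t_i=0$ and $\sum t_i^2=N$,
$$S=\sum_{i=1}^N(t_i+L)(h-t_i)=\sum_{i=2}^{N-2}(t_i+L)(h-t_i)-2\delta^2.\tag{4.9}$$

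Let $N=3$. Then $S=-2\delta^2$, $L=2h$, and $3=\frac32L^2+2\delta^2$. The right-hand side of (4.8) becomes
$$\delta^2\big(6-4L^2-\theta^2(3-\theta L)\big).$$
Since $t_2>0$, we have $\delta<L/2$, and hence $L^2>3/2$. The expression is therefore negative on $I$.

Now let $N\ge4$. For $2\le i\le N-2$ we have $t_i+L\ge2\delta$ and $h-t_i\ge\delta$. Put
$$D:=\sum_{i=2}^{N-2}(t_i+L)=NL-2(h+L).$$
Then $D\ge2(N-3)\delta$, and (4.9) gives
$$S\ge\delta D-2\delta^2\ge2(N-4)\delta^2\ge0.\tag{4.10}$$
By (4.8), it suffices to prove that $G<0$ on $I$.

The slope of $G$ is $-hS+(4h-NL)\delta^2$. For $N=4$ it is nonpositive, because $D\ge0$ means $L\ge h$. For $N\ge5$ it is nonpositive, because $S\ge2\delta^2$ and $NL\ge2h$. So only the left endpoint of $I$ needs checking. By the first inequality in (4.10),
$$\begin{aligned}t_N\,G(-1/t_N)&=-\delta S+(NL-4h)\delta^2-2\delta^2L^2(h+\delta)\\&\le-2\delta^2\big(t_{N-1}+L(Lh-1)+L^2\delta\big).\end{aligned}$$
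This is negative, since $t_{N-1}\ge0$ and $Lh-1=S/N\ge0$. ∎

*Proof of Theorem 4.1.* Replacing $e$ by $-e$ and relabelling if necessary, we may assume that $t_2-t_1\ge t_N-t_{N-1}$. One of the cases of Lemma 4.3 then applies. The right-hand side of (4.3) is skew in $u,v$, and its cyclic sum vanishes because $\mathrm d\tau\wedge\mathrm d\alpha\wedge\mathrm d\tau=0$. Since $V$ is free, the required vector $n$ exists. Lemma 4.2 gives the lower bound.

For the upper bound, work again in the metric $g_\varepsilon$. Up to errors $O(\varepsilon^2)$, Jacobi fields with $J'(0)=0$ are constant and geodesics are affine. Lemma 2.1 therefore gives $\sum v_i=O(\varepsilon^2)$. Averaging
$$y_i=\gamma_\varepsilon(s_i)+v_i+O(\varepsilon^2)$$
shows that $\bar y$ lies within $O(\varepsilon^2)$ of $\gamma_\varepsilon$. Next, start at $y_1$ and, for $j=2,\dots,N$, move the fraction $1/j$ along the segment towards $y_j$. The resulting point belongs to the hull and also lies within $O(\varepsilon^2)$ of $\bar y$. Multiplying by $\varepsilon$ completes the proof. ∎

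*Proof of Theorem 4.2.* Proposition 2.1 shows that (ii) implies (i).

Suppose that $m\ge3$ and that the curvature is not constant. If every operator $R(\cdot,v)v$ were scalar on $v^\perp$, the sectional curvature would depend only on the base point. It would then be constant by Schur's theorem [8]. Hence there are a point $o$ and orthonormal vectors $f_1,f_2,n_0\in T_oM$ with $\langle R(f_1,f_2)f_2,n_0\rangle\ne0$. On $V=\operatorname{span}(f_1,f_2)$,
$$\langle R(u,v)w,n_0\rangle=\det(u,v)\,\ell(w)$$
for a nonzero linear form $\ell$.

Take an isosceles triangle in $V$ with base vertices $y_1,y_N$ and apex $y_2=\dots=y_{N-1}$. Make it so flat that the base gives the unique principal direction. Rotate it so that $\ell(y_2-y_1)=0$. For $\tau=N\lambda_N-1$, the form $\mathrm d\tau$ is then a nonzero multiple of $\ell$, and $\mathrm d\tau\wedge\mathrm d\alpha$ is a nonzero multiple of $\det$. Thus (4.3) holds for a multiple $n$ of $n_0$. By Lemmas 4.2 and 4.3(a), every first principal component geodesic misses the hull for small $\varepsilon$. ∎

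**Remark 4.1.** The convex set in (4.7) contains the data in its interior and has positive distance from all first principal component geodesics. For fixed $\varepsilon$, the miss therefore persists under small perturbations of the data. It also persists if each data point is replaced by a smooth density supported sufficiently near it. Thus it occurs for populations as well as for samples.

**Remark 4.2.** The lower bound in Theorem 4.1 remains valid if $d^2$ is replaced by $\psi(d)$, where $\psi$ is increasing, continuously differentiable, and $\psi'(r)/r\to2$ as $r\to0$. The sums in Lemma 2.1 and (3.2) then acquire weights tending to $1$, and the limit $\varphi$ is unchanged. This covers the squared full and partial Procrustes distances.

## 5. Shapes and covariance matrices

**Corollary 5.1.** *Let $N\ge3$, and suppose that $T_oM$ has a free subspace of dimension $N-1$. Then the hypotheses of Theorem 4.1 hold for Lebesgue-almost every $(y_1,\dots,y_N)$. In particular, if the $y_i$ are random with a joint density, the probability that a first principal component geodesic meets the convex hull tends to $0$ as $\varepsilon\to0$.*

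*Proof.* Affine independence and freeness together say that a certain matrix, with entries polynomial in the $y_i$, has full rank. This holds for one configuration, and hence for almost all.

The other two conditions may be checked for independent standard Gaussian vectors. Their centred Gram matrix is a Wishart matrix on $(1,\dots,1)^\perp$. Its eigenvalues are almost surely simple. Its leading eigenvector is proportional to the score vector and has uniformly distributed direction, so the scores are almost surely distinct. ∎

### 5.1. Example 1: Planar shapes

Kendall's space $\Sigma_2^k$ of planar shapes with $k$ landmarks is $\mathbb CP^{k-2}$ with holomorphic sectional curvature $4$; see [7]. Triangular shapes form a sphere, so Proposition 2.1 applies when $k=3$.

Let $k\ge4$, and let $f_1,f_2$ be an orthonormal basis of a real tangent plane $V$. Put $\kappa=\langle\mathrm if_1,f_2\rangle$. The curvature formula for complex projective space [8] gives
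$$R(f_1,f_2)w\equiv-3\kappa\,\mathrm iw\pmod V,\qquad w\in V.$$
Hence $V$ is free exactly when $0<|\kappa|<1$, that is, when it is neither totally real nor a complex line.

If two scores of a triangle coincide, the relations $\mathrm E[u]=\mathrm E[tu]=0$ force it to be symmetric about its principal line. Theorem 4.1 therefore applies to every nondegenerate triangle in such a plane, except the isosceles triangles with apex angle at most $\pi/3$. For almost every configuration of three such shapes, once it is shrunk sufficiently, both means on the first principal component geodesic proposed in [6] lie outside the convex hull.

For $N\ge4$, Theorem 4.2 and Remark 4.1 give open sets of samples whose hull is missed. We do not determine how frequent these samples are on $\Sigma_2^k$.

### 5.2. Example 2: Concentrated covariance matrices

Consider the positive definite $q\times q$ matrices with the affine-invariant metric. This is a homogeneous Hadamard manifold. At the identity, tangent vectors are symmetric matrices and $R(X,Y)Z=-\frac14[[X,Y],Z]$.

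**Proposition 5.1.** *If $N\ge3$ and $q\ge N^2$, there is a free subspace of dimension $N-1$. Thus Corollary 5.1 applies.*

*Proof.* Let the indices $a,b,c$ run from $1$ to $N-1$. Form a tree with the $N^2$ vertices $a$, $*$, $b'$ and $(b,c)$. Join $a$ to $*$ by an edge labelled $a$, join $*$ to $b'$ by an edge labelled $b$, and join $b'$ to $(b,c)$ by an edge labelled $c$. Let $X_a$ be the adjacency matrix of the edges labelled $a$, padded with zeros to order $q$. These matrices are linearly independent; let $V$ be their span.

The entry in position $(a,(b,c))$ equals $1$ for $X_aX_bX_c$. It vanishes for every other triple product and on $V$. Given a trilinear form $T$ on $V$, there is therefore a linear functional on matrices that vanishes on $V$ and takes the value $T_{abc}$ on $X_aX_bX_c$. If $T$ is skew in its first two arguments and has vanishing cyclic sum, the value of this functional on $[[X_a,X_b],X_c]$ is
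$$T_{abc}-T_{bac}-T_{cab}+T_{cba}=3T_{abc}.$$
Restricting the functional to symmetric matrices and rescaling gives the required normal vector. ∎

### 5.3. Example 3: Widely spread covariance matrices

For concentrated data the miss is of third order. For spread data it can be of first order.

**Proposition 5.2.** *There are samples of nine positive definite $2\times2$ matrices, of arbitrarily large diameter in the affine-invariant metric, for which the distance from every first principal component geodesic to the convex hull exceeds $1/240$ of the diameter.*

*Proof.* Up to scale, the manifold is $\mathbb H^2\times\mathbb R$. Choose $x_0,x_1,x_2\in\mathbb H^2$ with $d(x_1,x_2)=6\varrho$ and $d(x_0,x_1)=d(x_0,x_2)=4\varrho$. The sample consists of $(x_1,\varrho)$, $(x_2,\varrho)$ and seven copies of $(x_0,0)$. Its diameter is $6\varrho$.

We let $\varrho\to\infty$ and divide all lengths by $\varrho$. The horizontal geodesic at height $2/9$ above the line $x_1x_2$ has limiting cost $77/9$.

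A first principal component geodesic is a straight line in a flat plane $\sigma\times\mathbb R$, where $\sigma$ is a geodesic of $\mathbb H^2$. Use coordinates $(r,z)$ in this plane, with the foot of $x_0$ at $r=0$. Along a subsequence, the line converges, the distance from $x_j$ to $\sigma$ tends to some $b_j$, and the foot of $x_j$ tends to some $r_j$, with $r_0=0$. Optimality gives
$$7b_0^2+b_1^2+b_2^2\le77/9.\tag{5.1}$$

If $r_1=r_2$, the triangle inequality gives $b_1+b_2\ge6$. If $r_j=0$ for $j=1$ or $2$, it gives $b_0+b_j\ge4$. Both contradict (5.1), so the $r_j$ are distinct.

Before rescaling, points with feet $r,r'$ and signed distances $b,b'$ from $\sigma$ satisfy
$$\cosh d=\cosh b\cosh b'\cosh(r-r')-\sinh b\sinh b'.$$
Hence, in the limit, $d(x_j,\sigma(r))=b_j+|r-r_j|$, and
$$b_0+b_j+|r_j|=4\quad(j=1,2),\qquad b_1+b_2+|r_1-r_2|=6.$$
If $r_1$ and $r_2$ had the same sign, these equations would give $\max(b_1,b_2)=3$, contrary to (5.1). Thus $b_0=1$ and, after reflection, $r_1=b_1-3$ and $r_2=3-b_2$. The limiting distances from $\sigma(r)$ to $x_0,x_1,x_2$ are therefore at least $1+|r|$, $|r+3|$ and $|r-3|$.

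The seven equal points contribute at least $7$ to the cost. So the squared Euclidean distances from $(\pm3,1)$ to the limit line sum to at most $14/9$. The line therefore has the form $z=z_0+kr$, with
$$\frac{(1-z_0)^2+9k^2}{1+k^2}\le\frac79.$$
This implies $|1-z_0|<1$ and $|k|<1/3$. Hence $|kz_0|<1$, and
$$(1+|r|)^2+(z_0+kr)^2\ge1+z_0^2\quad\text{for all }r.$$
The limiting cost is consequently at least
$$2\,\frac{(1-z_0)^2+9k^2}{1+k^2}+7(1+z_0^2)\ \ge\ 2(1-z_0)^2+7(1+z_0^2)\ \ge\ \frac{77}9.$$
Equality must hold, which forces $k=0$ and $z_0=2/9$.

Finally, the function $\Phi(x,z)=d(x,x_0)/4-z$ is convex, vanishes at the data, and has Lipschitz constant $\sqrt{17}/4$. It is nonpositive on the hull, which is bounded after rescaling. On bounded parts of the rescaled principal geodesic, it is at least $\frac14-\frac29-o(1)=\frac1{36}-o(1)$. In the original scale, the distance to the hull is therefore at least
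$$\Big(\frac1{9\sqrt{17}}-o(1)\Big)\varrho,$$
which exceeds $\varrho/40$ for large $\varrho$. ∎

## References

[1] AFSARI, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* **139,** 655–673.

[2] ÉMERY, M. AND MOKOBODZKI, G. (1991). Sur le barycentre d'une probabilité dans une variété. In *Séminaire de Probabilités XXV* (Lecture Notes Math. **1485**), Springer, Berlin, pp. 220–233.

[3] FLETCHER, P. T., LU, C., PIZER, S. M. AND JOSHI, S. (2004). Principal geodesic analysis for the study of nonlinear statistics of shape. *IEEE Trans. Med. Imaging* **23,** 995–1005.

[4] HUCKEMANN, S. AND HOTZ, T. (2009). Principal component geodesics for planar shape spaces. *J. Multivariate Anal.* **100,** 699–714.

[5] HUCKEMANN, S., HOTZ, T. AND MUNK, A. (2010). Intrinsic shape analysis: geodesic PCA for Riemannian manifolds modulo isometric Lie group actions (with discussion). *Statistica Sinica* **20,** 1–100.

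[6] HUCKEMANN, S. AND ZIEZOLD, H. (2006). Principal component analysis for Riemannian manifolds, with an application to triangular shape spaces. *Adv. Appl. Prob.* **38,** 299–319.

[7] KENDALL, D. G., BARDEN, D., CARNE, T. K. AND LE, H. (1999). *Shape and Shape Theory*. Wiley, Chichester.

[8] KOBAYASHI, S. AND NOMIZU, K. (1963, 1969). *Foundations of Differential Geometry*, Vols I and II. Wiley-Interscience, New York.

[9] KUME, A., WEIGEL, P. AND HUCKEMANN, S. F. (2026). MDCS and PNCC: multidimensional curvature scaling and principal nested constant curvature spaces. Preprint, arXiv:2612.12030.

[10] LAZAR, D. AND LIN, L. (2017). Scale and curvature effects in principal geodesic analysis. *J. Multivariate Anal.* **153,** 64–82.

[11] LYTCHAK, A. AND PETRUNIN, A. (2022). About every convex set in any generic Riemannian manifold. *J. Reine Angew. Math.* **782,** 235–245.

[12] PENNEC, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime. Preprint, arXiv:1906.07418.

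[13] TABAGHI, P., KHANZADEH, M., WANG, Y. AND MIRARAB, S. (2024). Principal component analysis in space forms. *IEEE Trans. Signal Process.* **72,** 4428–4443.
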